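# Precise Robust Separability Thresholds for Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training asks a model to label a whole $\ell_p$ ball around each training point correctly. For linear classifiers on Gaussian mixture data, Javanmard and Soltanolkotabi located the sample size at which this becomes impossible. For networks with trained features, previous results give only orders of magnitude. We find the sharp constant. With $n$ samples in proportional dimension, a network with $k$ first-layer neurons, of any fixed depth and with arbitrary weights, cannot robustly fit the data beyond a radius equal to the norm of the average of $n/k$ signed samples. This holds for every finite $p\ge1$. For $p\ge 2$ it is attained to leading order at large width and margin, except that for $p=2$ a second phase appears when there are fewer samples than features. We solve that phase for pure noise and also treat $p=\infty$. Finally, we determine the worst standard and robust accuracies of robust interpolators for $2<p<\infty$, and the training radius beyond which every network overfits robustly for $p=2$.

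## 1 Introduction

Adversarial training has two regimes. In one, the model can classify every admissible perturbation of every training point correctly. In the other it cannot. Javanmard and Soltanolkotabi [JS22] computed the boundary for linear classifiers and showed that standard and robust accuracy behave differently on its two sides. They proposed random features models as a next step towards neural networks.

In practice the features are trained too, and wide networks are chosen so that the robust training error can be driven down. How much robustness on the training set does a neuron buy, and how much of it survives on test data? The training problem is nonconvex and its variable is a matrix, so the Convex Gaussian Minimax Theorem used in [JS22] does not apply.

We answer both questions for fully trained networks. Let $M$ be distributed as an entry of $\sqrt d\,\mu$, where $\pm\mu\in\mathbb R^d$ are the class means, and let $g$ be an independent standard Gaussian. In the normalization of Section 2, the critical radius for $k$ first-layer neurons is, to leading order,

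$$\Big\|M+\sqrt{kd/n}\;g\Big\|_{L^p}.\tag{1}$$

This is the radius that a linear classifier reaches on $n/k$ samples. A network is thus worth $k$ linear classifiers, whatever its depth.

### 1.1 Contributions

We prove that (1) is an upper bound for all $k$, all ratios $n/d$ and all finite $p$. We match it at large width and margin in two different ways. For $p>2$ the optimal network is a mixture of linear experts, gated by one input coordinate. For $p=2$ the adversary can attack such a gate, and the optimal network instead places the two classes on concentric spheres. For pure noise and $\varepsilon<\sqrt{k-1}$, this puts the critical value of $n/d$ between $k/(1+\varepsilon^2)$ and $k/\varepsilon^2$.

We then study test performance. Robust interpolation at a large radius forces generalization, with an error bound that is sharp for $2<p<\infty$. For $p=2$, interpolation near the critical radius forces a loss of test robustness, which we compute.

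### 1.2 Related work

**Precise analyses of adversarial training.** Exact asymptotics are known for linear classifiers [JS22, TPT20, TVLK24] and for random features regression [HJ22]. The features are not trained in these works. The linear threshold for pure noise goes back to Gardner [Gar88].

**Laws of robustness.** Bubeck, Li and Nagaraj [BLN21] conjectured the order of the smallest Lipschitz constant of an interpolating network. Lower bounds up to logarithms are proved in [BS21] for polynomially bounded weights and in [Shm26] for piecewise linear two-layer networks with arbitrary weights. Closest to us, Montanari and Zhou [MZ22] show that a two-layer network with margin $\kappa$ needs $kd\ge c\kappa^2n$, for an unspecified constant $c$. These results are Euclidean and do not identify a threshold.

**Tools.** Proposition A.1 extends a Moreau envelope bound [ZKS+22] to matrices. Bosch [Bos26] recently proved a closely related asymptotic matrix Gordon inequality, also by showing that a skew-symmetric overlap vanishes. We claim no priority for that principle. We prove the form we need, using ideas from [Pan18] and [Mou21]. Our sphere construction uses the incremental iteration of [ES22, MZ24], with a new control and a correction step that fits every sample. Dividing the data among neurons is an old idea [Bau88, BLN21].

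## 2 Problem formulation

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. For $v\in\mathbb R^d$ put $\|v\|_{(p)}=d^{1/2-1/p}\|v\|_{\ell_p}$, with unit ball $\mathcal B$. The dual norm is $\|\cdot\|_{(q)}$, where $1/p+1/q=1$. "With high probability" (w.h.p.) refers to $n\to\infty$.

### 2.1 Networks

A subset of $\mathbb R^k$ has *complexity at most $D$* if it is a Boolean combination of at most $D$ polynomial inequalities of degree at most $D$. Let $\mathcal F_{k,D}$ consist of the classifiers

$$f(x)=\varphi(W^{\mathsf T}x),\qquad W\in\mathbb R^{d\times k},\quad \varphi:\mathbb R^k\to\{\pm1\},$$

for which $\{\varphi=1\}$ has complexity at most $D$. We call $\varphi$ the *head*.

Take any architecture in which $k$ neurons read the input and a fixed number of further units follow, all with piecewise polynomial activations such as ReLU. For some $D$ it lies in $\mathcal F_{k,D}$, whatever its weights. Conversely, every such head is computed by finitely many square and threshold units.

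### 2.2 Data model and asymptotic setting

The labels $y_i$ are uniform on $\{\pm1\}$, and $x_i=y_i\mu+z_i$ with independent $z_i\sim\mathsf N(0,I_d)$. The matrix $Z$ has rows $z_i$.

**Assumption 1.** We have $n/d\to\delta\in(0,\infty)$, with $k$ and $D$ fixed. The empirical law of the entries of $\sqrt d\,\mu$ converges to that of $M$, together with its absolute moment of order $\max(p,2)$. For $p=\infty$ the entries are uniformly bounded.

Throughout, $s=\sqrt{k/\delta}$ and $V=\|M\|_2$. Thus $s^2$ is the number of first-layer weights per sample.

Several results concern the **large-margin regime**. There we fix $p$, a random variable $M_0$, and the ratios of all radii to $s$, and set $M=sM_0$. After $n\to\infty$ we let $\min(k,s)\to\infty$. Terms that vanish in this second limit are written $o_*(1)$. The ratio $\delta$ may be arbitrarily large.

### 2.3 Standard and robust accuracies

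For a fresh sample $(x,y)$ define

$$\mathsf{RA}_\rho(f)=\mathbb P\{f=y\text{ on }x+\rho\mathcal B\},\qquad \mathsf{SA}(f)=\mathsf{RA}_0(f).$$

We call $f$ an *$\varepsilon$-interpolator* if $f=y_i$ on $x_i+\varepsilon\mathcal B$ for every $i$. The data are *separable at radius $\varepsilon$* if, for some $D$, w.h.p. $\mathcal F_{k,D}$ contains an $\varepsilon$-interpolator. They are *non-separable* if, for every $D$, w.h.p. it contains none. The parameter $\varepsilon_0$ of [JS22] is $\varepsilon/\|M\|_p$.

## 3 Prelude: one neuron

Suppose $y_i\langle w,x_i\rangle>\varepsilon\|w\|_{(q)}$ for all $i$. Averaging over $i$ gives

$$\varepsilon<\Big\|\frac1n\sum_i y_ix_i\Big\|_{(p)}\longrightarrow\|M+g/\sqrt\delta\|_p .$$

At large margin this bound is tight (Lemma B.1), so it is the leading term of the threshold in [JS22]. For example, if $\mu=0$ and $p=2$, the exact threshold is $\delta=1/\mathbb E(\varepsilon+g)_+^2\sim1/\varepsilon^2$.

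Averaging says nothing about a nonlinear classifier. Our main result is that the conclusion survives with $\delta$ replaced by $\delta/k$.

## 4 Main results for isotropic features

### 4.1 Phase transition for robust separability

**Theorem 4.1.** Let $\varepsilon_*=\|M+sg\|_p$.

**(a)** For all $1\le p<\infty$, $k\ge1$ and $\delta>0$, the data are non-separable at every radius $\varepsilon>\varepsilon_*$.

**(b)** Let $2<p<\infty$, or let $p=2$ and $\delta\ge1$. In the large-margin regime, the data are separable at radius $(1-o_*(1))\varepsilon_*$.

For $p=2$ this reads $\varepsilon_*^2=V^2+kd/n$, so signal and memorization add in squares. For pure noise the transition is at $n\varepsilon^2=\|g\|_p^2\,kd$.

**Remark.** Some restriction on the head is necessary. The adversary moves each coordinate by at most $\varepsilon d^{1/p-1/2}$. If $k(1/2-1/p)>2$, a union bound over pairs shows that a lookup table on $k$ coordinates is an $\varepsilon$-interpolator for all $\varepsilon$ and $\delta$.

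### 4.2 Precise characterization of SA and RA in the separable regime

**Theorem 4.2.** Let $0\le\rho<\varepsilon$ and

$$\mathcal E=\min\Big\{1,\ \frac{\|g\|_p^2\;k}{\delta\,(\varepsilon-\rho)^2}\Big\}.$$

**(a)** For all $1\le p<\infty$, all $k,D,\delta$ and all $\eta>0$, w.h.p. every $\varepsilon$-interpolator in $\mathcal F_{k,D}$ has $1-\mathsf{RA}_\rho\le\mathcal E+\eta$.

**(b)** Let $2<p<\infty$ and $\varepsilon<\|M\|_p$. In the large-margin regime, for some $D$, w.h.p. some $\varepsilon$-interpolator in $\mathcal F_{k,D}$ has $1-\mathsf{RA}_\rho\ge\mathcal E-o_*(1)$.

The case $\rho=0$ gives the worst standard accuracy. The theorem also says by how much the training radius must exceed the test radius if zero robust training error is to guarantee a given accuracy.

## 5 Results for special cases of $p$

### 5.1 Results for $\ell_2$ perturbation

Put $\Psi_k(\varepsilon)=\varepsilon^2+(\varepsilon-\sqrt k)_+^2$.

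**Theorem 5.1.** Let $p=2$, $\mu=0$ and $k\ge2$.

**(a)** The data are separable if $\delta<k/(1+\Psi_{k-1}(\varepsilon))$. The two-layer quadratic network $\operatorname{sign}(|W^{\mathsf T}x|^2-c)$ suffices.

**(b)** They are non-separable if $\delta>k/\varepsilon^2$, or if $\Psi_k\big(\sqrt{(\varepsilon^2-1/\delta)_+}\big)>k/\delta$.

Hence, as $\min(k,\varepsilon)\to\infty$, the critical sampling ratio is

$$\delta_*=(1+o(1))\,\frac{k}{\varepsilon^2+(\varepsilon-\sqrt k)_+^2}.$$

The formula changes at $\varepsilon=\sqrt k$, which corresponds to $n=d$. For $n\ll d$ the network is worth only $k/2$ linear classifiers. By Theorem 4.1, this loss does not occur for $2<p<\infty$.

The next result concerns the *best* interpolator.

**Theorem 5.2.** Let $p=2$, $\delta\ge1$ and $0<\varepsilon<\sqrt{V^2+s^2}$, in the large-margin regime. Put

$$\rho_*=\min\big\{V,\ \sqrt{4V^2+s^2}-\varepsilon\big\}.$$

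**(a)** If $\rho<\rho_*$, then for some $D$, w.h.p. some $\varepsilon$-interpolator in $\mathcal F_{k,D}$ has $\mathsf{RA}_\rho\ge1-o_*(1)$.

**(b)** If $\rho>\rho_*$, then w.h.p. every $\varepsilon$-interpolator $\varphi(W^{\mathsf T}x)$, even with an arbitrary head, has $\mathsf{RA}_\rho\le\frac12+o_*(1)$.

The classifier $\operatorname{sign}\langle\mu,x\rangle$ is robust up to radius $V$. Robust overfitting is therefore unavoidable exactly when $\varepsilon>\sqrt{4V^2+s^2}-V$. As $\varepsilon$ approaches the critical radius, $\rho_*$ tends to $\sqrt{4V^2+s^2}-\sqrt{V^2+s^2}$. This decreases with width and is about $3V^2/(2s)$ when $s\gg V$.

### 5.2 Results for $\ell_\infty$ perturbation

**Theorem 5.3.** Let $p=\infty$. Fix $k\ge2$, $\eta\in(0,1)$ and a sufficiently large $D$. For all sufficiently small $\delta$, w.h.p. $\mathcal F_{k,D}$ contains an $\varepsilon$-interpolator if

$$\varepsilon^2\le(1-\eta)\,2(k-1)\,\delta^{-1}\log(1/\delta),$$

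and contains none if $\varepsilon^2\ge(1+\eta)\,2k\,\delta^{-1}\log(1/\delta)$.

## 6 Extension to anisotropic Gaussians

**Assumption 2.** The eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$. Moreover $\operatorname{tr}\Sigma/n\to\tau$ and $\operatorname{tr}\Sigma^2/\operatorname{tr}\Sigma\to\sigma^2$.

**Theorem 6.1.** Let $p=2$, let $x_i\sim\mathsf N(0,\Sigma)$ be independent of the labels, and let $\varepsilon<\sigma\sqrt{k-1}$. The data are separable if $\varepsilon^2+\sigma^2<k\tau$, and non-separable if $\varepsilon^2>k\tau$.

## 7 Proof sketch and mathematical challenges

**Step I: Comparison.** Training $k$ neurons moves the projected sample away from its population law by a limited mean square distance. The limit is a Gaussian width.

**Step II: Choice of geometry.** The head absorbs any change of basis in $\mathbb R^k$, so we may choose the Euclidean structure. We use the John ellipsoid of the projected attack set, after subtracting the signal. The weights in John's decomposition of the identity sum to $k$, and this gives the exact constant in (1).

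**Step III: Sparse neurons.** For $p>2$ the normalized weights need not be bounded in $\ell_2$, and Step I fails. We treat the few large rows of $W$ as side information and count the patterns they can produce.

**Step IV: Constructions.** For $p>2$ one sparse neuron serves as a gate. For $p=2$ we build $W$ in small increments, so that each projected sample moves orthogonally to its current position. Its norm then grows almost deterministically, at a rate set by its label.

## 8 Discussion

The upper bounds for finite $p$ hold at all parameter values, but the matching constructions need large width and margin. The exact threshold at a fixed small radius remains open, as does the sharp constant for $p<2$. We keep $k$ fixed as $n\to\infty$. Our results describe the set of all robust interpolators and do not say which one gradient descent selects.

## A Proofs of the upper bounds

Let $H$ be a $d\times k$ standard Gaussian matrix. For $T\subset\mathbb R^{d\times k}$ and $u:\mathbb R^k\to\mathbb R$ put

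$$\omega(T)=\mathbb E\sup_{W\in T}\|H^{\mathsf T}W\|_F,\qquad u^*(b)=\sup_{b'}\Big\{u(b')-\tfrac12|b-b'|^2\Big\}.$$

The following tool is proved in Appendix D.

**Proposition A.1.** Fix $k$, $R$ and a finite family of bounded Lipschitz functions on $\mathbb R^k$. Uniformly over $u_1,\dots,u_n$ in this family and nonempty $T\subset\{\|W\|\le R\}$,

$$\mathbb E\sup_{W\in T}\frac1n\sum_i\big[u_i(W^{\mathsf T}z_i)-\mathbb E_z u_i^*(W^{\mathsf T}z)\big]\le\frac{\omega(T)^2}{2n}+o(1).$$

### A.1 Removing sparse rows

Let $A=(A^+,A^-)$ be a pair of subsets of $\mathbb R^k$ of complexity at most $D$. Say that $(W,A)$ *fits* if $W^{\mathsf T}z_i\in A^{y_i}$ for all $i$. Write $\bar d=\min(\operatorname{dist},2)$ and

$$\mathcal L(W,A)=\mathbb E_{y,z}\,\bar d(W^{\mathsf T}z,A^y)^2 .$$

**Lemma A.2.** For $\eta\in(0,1)$ there is $C=C(k,D,\eta)$ with the following property. Let $0<\gamma\le1/2$ and $R\ge1$, and let $T\subset\{\|W\|\le R\}$ be deterministic. Then w.h.p.

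$$\mathcal L(W,A)\le\frac{\omega(T)^2}{n}+13\eta+CR\sqrt{\frac\gamma\delta\log\frac{R(1+\delta)}\gamma}\tag{2}$$

for every fitting $(W,A)$ such that zeroing at most $\gamma d$ rows of $W$ gives an element of $T$.

*Proof.* Let $S$ be the set of zeroed rows, and write $W=W_S+W'$ with $W'\in T$. Put $R'=2+R\sqrt{k/\eta}$. Let $\mathcal G$ be an $\eta$-net of the ball of radius $R'$ in $\mathbb R^k$, of size at most $(CR)^k$. Define the *type* of $(y,z)$, and an associated set, by

$$\mathsf t(y,z)=\{b\in\mathcal G:\operatorname{dist}(W_S^{\mathsf T}z+b,A^y)\le\eta\},\qquad E_{\mathsf t}=\{\operatorname{dist}(\cdot,\mathsf t)\le\eta\}\cup\{|\cdot|\ge R'\}.$$

Let $\mathsf t_i=\mathsf t(y_i,z_i)$. Fitting implies $W'^{\mathsf T}z_i\in E_{\mathsf t_i}$. For $|b|\le R'-2$ we also have

$$\bar d(b,E_{\mathsf t(y,z)})\ge\bar d(W_S^{\mathsf T}z+b,A^y)-2\eta.$$

The vector $W'^{\mathsf T}z$ is independent of the type, and its norm exceeds $R'-2$ with probability at most $\eta$. Put $m(\mathsf t,\Gamma)=\mathbb E\,\bar d(\mathsf N(0,\Gamma),E_{\mathsf t})^2$. It follows that

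$$\mathcal L(W,A)\le\mathbb E\,m(\mathsf t(y,z),W'^{\mathsf T}W')+12\eta.\tag{3}$$

Next we count type sequences. By the Tarski–Seidenberg theorem, the condition $b\in\mathsf t_i$ is decided by the signs of boundedly many polynomials of bounded degree. Their variables are the entries of $W_S$ and the coefficients defining $A$, at most $k\gamma d+O(1)$ in all. By Warren's theorem, $N$ polynomials of bounded degree in $P$ variables have at most $(C(1+N/P))^P$ sign patterns. Summed over $S$, the number of type sequences on any $n$ points is therefore at most $e^{n\mathcal H}$, where

$$\mathcal H=C(\gamma/\delta)\log(R(1+\delta)/\gamma).$$

Symmetrization and bounded differences now let us replace the expectation in (3) by the sample average, with error $C\sqrt{\mathcal H}+o_P(1)$. This is uniform in $\Gamma$, which ranges over a compact set on which $m$ is uniformly continuous.

Finally, fix $S$ and condition on the labels and on the columns of $Z$ in $S$. This determines the list of possible type sequences. For each of them put $u_i=-2\bar d(\cdot,E_{\mathsf t_i})$. Since $2t'+(t-t')^2/2\ge t^2/2$ on $[0,2]^2$, we have $u_i^*\le-\frac12\bar d(\cdot,E_{\mathsf t_i})^2$. Consider

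$$\sup_{W'\in T,\ W'=0\text{ on }S}\ \frac1n\sum_i\Big[u_i(W'^{\mathsf T}z_i)+\tfrac12m(\mathsf t_i,W'^{\mathsf T}W')\Big].$$

By Proposition A.1 its mean is at most $\omega(T)^2/(2n)+o(1)$. It is a $2R/\sqrt n$-Lipschitz function of the remaining columns of $Z$. So it exceeds its mean by $4R\sqrt{\mathcal H}$ with probability at most $e^{-2n\mathcal H}$. Take a union bound over $S$ and the sequences. For a fitting pair all the terms $u_i(W'^{\mathsf T}z_i)$ vanish, and (2) follows. ∎

### A.2 John normalization

Let $\mathcal K\subset\mathbb R^d$ be compact and convex, with $\mathcal K\supset c\mathcal B$ for a constant $c>0$. Given $f=\varphi(W^{\mathsf T}\cdot)$, we may take $W$ of full rank and change basis in $\mathbb R^k$ without increasing the complexity of the head. Put $K=W^{\mathsf T}\mathcal K$. Call $W$ *normalized* if the ellipsoid of largest volume in $K\cap(-K)$ is the Euclidean unit ball $B_2$.

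John's theorem gives contact points $\zeta_j$ and weights $c_j>0$ with

$$\sum_jc_j\zeta_j\zeta_j^{\mathsf T}=I_k,\qquad\sum_jc_j=k.$$

After changing signs, $\zeta_j\in\partial K$. A hyperplane supporting $K$ there is tangent to $B_2$, so

$$\max_{v\in\mathcal K}\langle v,W\zeta_j\rangle=1.\tag{4}$$

In particular $\|W\zeta_j\|_{(q)}\le1/c$, and every column of $W$ has $\|\cdot\|_{(q)}$-norm at most $k/c$.

**Lemma A.3.** Let $p<\infty$ and $s'>0$. Suppose that w.h.p. $s'He/\sqrt d\in\mathcal K$ for all unit $e\in\mathbb R^k$. Then $\mathcal L(W,A)\le(s/s')^2+o_P(1)$, uniformly over fitting pairs with $W$ normalized.

*Proof.* On the stated event, (4) gives $|H^{\mathsf T}W\zeta_j|\le\sqrt d/s'$. Hence

$$\|H^{\mathsf T}W\|_F^2=\sum_jc_j|H^{\mathsf T}W\zeta_j|^2\le kd/s'^2.\tag{5}$$

Let $T$ consist of the normalized matrices with their rows of norm above $L/\sqrt d$ zeroed. Put $\bar q=\min(q,2)>1$. The bound on the columns allows $\gamma=CL^{-\bar q}$ and $R^2=CL^{2-\bar q}$ in Lemma A.2. By the Hölder and Cauchy–Schwarz inequalities, w.h.p. $\|H^{\mathsf T}W_S\|_F\le C\gamma^{1/(2p)}\sqrt d$ for all these $W$.

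Since $T$ is bounded, the exceptional events contribute $o(\sqrt d)$ to $\omega(T)$. Thus $\limsup\omega(T)/\sqrt n\le s/s'+C\gamma^{1/(2p)}$. The last term in (2) is $O(L^{1-\bar q}\sqrt{\log L})$. Let $L\to\infty$ and then $\eta\to0$. ∎

### A.3 Conclusions

**Proof of Theorem 4.1(a).** Choose $s'>s$ with $\|M+s'g\|_p<\varepsilon$, and let $\mathcal K=\varepsilon\mathcal B-\mu$. It contains some $c\mathcal B$ because $\|M\|_p<\varepsilon$. The law of large numbers and a net over $e$ give

$$\sup_{|e|=1}\|\mu+s'He/\sqrt d\|_{(p)}\to\|M+s'g\|_p,$$

so Lemma A.3 applies. Given an $\varepsilon$-interpolator with $W$ normalized, let

$$A^y=\{b:\varphi=y\text{ on }b+B_2\}.\tag{6}$$

These sets have bounded complexity by Tarski–Seidenberg. The pair fits because $W^{\mathsf T}(y\mu+\varepsilon\mathcal B)=-yK\supset B_2$. Also $\operatorname{dist}(A^+,A^-)\ge2$, so $\bar d(\cdot,A^+)+\bar d(\cdot,A^-)\ge2$. Therefore $\mathcal L\ge1$, contradicting Lemma A.3. ∎

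**Proof of Theorem 4.2(a).** For small $\eta'>0$, let $r=\varepsilon/(1+\eta')-\rho$ and $\mathcal K=r\mathcal B$. Lemma A.3 applies with any $s'<r/\|g\|_p$. Choose a polytope $P$ with $O_{k,\eta'}(1)$ vertices such that $P\subset W^{\mathsf T}\mathcal B\subset(1+\eta')P$. The sets

$$A^y=\{b:\varphi=y\text{ on }yW^{\mathsf T}\mu+b+\varepsilon P\}$$

have bounded complexity and fit. Suppose $W^{\mathsf T}z$ is within distance $1$ of some $b\in A^y$. Since $B_2\subset rW^{\mathsf T}\mathcal B$, we get $W^{\mathsf T}(z+\rho\mathcal B)\subset b+\varepsilon P$, and the test point is robustly classified. Hence $1-\mathsf{RA}_\rho\le\mathcal L$. Let $s'\uparrow r/\|g\|_p$ and $\eta'\downarrow0$. ∎

**Upper bound in Theorem 5.3.** Removing the signal changes the radius by at most $\|\mu\|_{(\infty)}=O(1)$. So assume $\mu=0$ and $\varepsilon^2=(1+\eta)2k\delta^{-1}\log(1/\delta)$. Normalize for $\mathcal K=\varepsilon\mathcal B$. Let $\varpi_l$ be $\varepsilon\sqrt d$ times the norm of row $l$ of $W$. By (4), $d^{-1}\sum_l\varpi_l\le k$.

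Fix a large integer $N$ and put $L_t=N^{2t}\delta^{-1}\log^2(1/\delta)$ for $1\le t\le N$. The windows $(L_t/N,NL_t]$ are disjoint. For some $L=L_t$, the values $\varpi_l$ in its window therefore contribute at most $k/N$ to the average. Zero the rows with $\varpi_l>L$. For each of the $N$ possible levels, Lemma A.2 applies with

$$\gamma=\frac{2k}{NL},\qquad R^2=\frac{2kL}{N\varepsilon^2}.$$

For small $\delta$, the last term in (2) is at most $C'/N$, with $C'$ independent of $N$ and $\delta$.

Each $w=W'\zeta_j$ satisfies $\|w\|_{(1)}\le1/\varepsilon$ and $\|w\|_{(\infty)}\le L/\varepsilon$. With $a=\sqrt{2\log L}$, we get

$$\frac{|H^{\mathsf T}w|}{\sqrt d}\le\frac{a+L\,\mathbb E(|g|-a)_++o_P(1)}\varepsilon\le\frac{a+1}\varepsilon\quad\text{w.h.p.}$$

As in (5), $\limsup\omega(T)^2/n\le k(a+1)^2/(\delta\varepsilon^2)$, which tends to $1/(1+\eta)$ as $\delta\to0$. Choose the tolerance in Lemma A.2 small, then $N$ large, then $\delta$ small. This gives $\mathcal L<1$, whereas (6) gives $\mathcal L\ge1$. ∎

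**Upper bound in Theorem 6.1.** Write $x_i=\Sigma^{1/2}z_i$ and let $T=\{\Sigma^{1/2}W/\varepsilon:W^{\mathsf T}W=I\}$. Then $\omega(T)^2\le k\operatorname{tr}\Sigma/\varepsilon^2$. If an interpolator exists, (6) and Lemma A.2 with $\gamma\to0$ and then $\eta\to0$ give $1\le k\tau/\varepsilon^2$. ∎

## B Constructions for $p>2$

**Lemma B.1.** Let $p\ge2$. Let $\psi=\psi(M,g)$ be bounded and almost surely continuous, with $\|\psi\|_q<1$ and $\mathbb E\psi g>\sqrt{\delta'}\|\psi\|_2$. Given at most $\delta'd$ samples, w.h.p. some $w$ satisfies

$$\|w\|_{(q)}\le1,\qquad|w|\le\|\psi\|_2+1,\qquad|\langle w,\mu\rangle-\mathbb E\psi M|\le1,$$

$$\min_iy_i\langle w,x_i\rangle\ge\mathbb E\big[\psi\cdot(M+g/\sqrt{\delta'})\big]-\|\psi\|_2-1.$$

*Proof.* We may assume there are $n'=\lfloor\delta'd\rfloor$ samples. The first three constraints define a compact convex set $\mathcal W$. By the minimax theorem, the best margin over $\mathcal W$ has the law of

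$$\min_\alpha\max_{w\in\mathcal W}\ \langle w,\mu\rangle+\alpha^{\mathsf T}Zw,$$

where $\alpha$ ranges over the simplex. Replace $\alpha^{\mathsf T}Zw$ by $|\alpha|\langle h,w\rangle+|w|\langle h',\alpha\rangle$, with independent standard Gaussian vectors $h,h'$. By Gordon's theorem [TOH15], lower tail probabilities of the original value are at most twice those of the new one.

Take $w_l=\psi(\sqrt d\mu_l,h_l)/\sqrt d$, which lies in $\mathcal W$ w.h.p. The new objective is at least

$$\mathbb E\psi M+|\alpha|\sqrt d\,\big(\mathbb E\psi g-\sqrt{\delta'}\|\psi\|_2-o_P(1)\big)-o_P(1).$$

Now use $|\alpha|\ge1/\sqrt{n'}$. ∎

**Gating.** Relabel the coordinates so that $|\mu_1|$ is smallest. Then $\mu_1\to0$. Let $I_1,\dots,I_m$ be disjoint intervals, each of Gaussian measure $\theta/m$. Enlarge them by a small constant, so that w.h.p. each contains the first coordinates of at most $\delta'd$ samples, where $\delta'=(1+\eta)\theta\delta/m$.

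Apply Lemma B.1 to each group, using coordinates $2,\dots,d$. These coordinates of $y_ix_i$ are independent of the grouping. We obtain experts $w_1,\dots,w_m$. The adversary moves the first coordinate by at most $\varepsilon d^{1/p-1/2}\to0$. So a perturbed sample can land in $I_j$ only if $w_j$ was trained on it.

**Proof of Theorem 4.1(b) for $p>2$.** Take $\theta=1$ and $m=k-1$. Output $\operatorname{sign}\langle w_j,x\rangle$ when the first coordinate is in $I_j$. This uses $k$ neurons.

The norming functional of $M_0+g$ in $L^q$ is strictly increasing in $g$. Approximate it by a bounded continuous $\psi(M_0,g)$ with $\|\psi\|_q<1$, $\mathbb E\psi g>0$ and $\mathbb E[\psi\cdot(M_0+g)]\ge\|M_0+g\|_p-\eta$. For large $k$ we have $1/\sqrt{\delta'}=(1-O(\eta))s$. Lemma B.1 gives the margin $s(\|M_0+g\|_p-O(\eta))-O_\eta(1)$, and $\eta$ is arbitrary. ∎

**Lower bound in Theorem 5.3.** Use the same network. Choose $a$ with $\mathbb P(|g|>a)=\delta'$, and let $\psi=(1-\eta')\operatorname{sign}(g)1_{\{|g|>a\}}/\delta'$ for small $\eta'$. The margin is at least $(1-\eta')(a-1)/\sqrt{\delta'}-1$, and $a\sim\sqrt{2\log(1/\delta)}$. ∎

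**Proof of Theorem 4.2(b).** Fix $\theta<\mathcal E$ and a small $\eta>0$. Below, $c>0$ and $C$ do not depend on $k$ or $s$. We combine three components, which share one gate.

1. Use $\lceil\eta k\rceil$ experts to build an $\varepsilon$-interpolator $f_0$. For this, take $\psi$ with $\mathbb E\psi M_0>\varepsilon/s$ and $\mathbb E\psi g>0$, by approximating the norming functional of $M_0+tg$ for small $t$.
2. Take a deterministic $w_0$ with $\|w_0\|_{(q)}\le1$, $|w_0|\le C$ and $\langle w_0,\mu\rangle\ge\varepsilon+cs$, by approximating the norming functional of $M_0$.
3. Place the other $k-\lceil\eta k\rceil-2$ experts on intervals $I_j$ of total measure $\theta$. Use an odd $\psi(g)$ close to the norming functional of $g$.

The last experts satisfy $|w_j|\le C$ and $|\langle w_j,\mu\rangle|\le1$. Their margins are at least

$$m_*=(1-O(\eta))\|g\|_p\,s/\sqrt\theta\ge\varepsilon-\rho+cs.$$

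Set $f(x)=-\operatorname{sign}\langle w_0,x\rangle$ if the first coordinate lies in some $I_j$ and

$$f_0(x)\langle w_j,x\rangle<m_*-\varepsilon\|w_j\|_{(q)}.\tag{7}$$

Otherwise set $f=f_0$. No perturbed training point satisfies these conditions, so $f$ is an $\varepsilon$-interpolator.

Consider a test point with first coordinate in $I_j$. With conditional probability $1-o_*(1)$, both $|\langle w_j,x\rangle|<cs$ and $y\langle w_0,x\rangle>\varepsilon$. Perturb the other coordinates so as to decrease $y\langle w_j,x\rangle$ by $\rho\|w_j\|_{(q)}$. If (7) holds at the new point, then $f=-y$ there. If it fails, then $f_0$ must equal $-y$, and again $f=-y$. Thus $1-\mathsf{RA}_\rho\ge\theta-o_*(1)$. ∎

## C Proofs for $\ell_2$ perturbation

### C.1 Placing the samples on spheres

**Lemma C.1.** Let $j\ge2$, and let $x_i\sim\mathsf N(0,\Sigma)$ satisfy Assumption 2. Let $r_i\ge0$ be bounded, i.i.d. and independent of the $x_i$, with

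$$\sigma^2+\mathbb E(r-\sigma\sqrt{j-1})^2=j\tau.\tag{8}$$

For every $\eta>0$, w.h.p. some $W$ with $W^{\mathsf T}W=I_j$ satisfies $\max_i\big||W^{\mathsf T}x_i|-r_i\big|\le\eta$.

*Proof.* **The control.** Let $b_0,g_1,g_2,\dots$ be independent standard Gaussians in $\mathbb R^j$. Let $\Pi_t$ project onto $b_{t-1}^\perp$, and set

$$b_t=b_{t-1}+\Pi_tg_t,\qquad a=\frac r{\sigma\sqrt{j-1}},\qquad u_t=(a\Pi_t-I)g_t.$$

Then $|b_N|^2-|b_0|^2\sim\chi^2_{N(j-1)}$. The $u_t$ are martingale differences. By rotation invariance and (8),

$$\mathbb Eu_tu_t^{\mathsf T}=\frac{1+(j-1)\mathbb E(a-1)^2}{j}I=\frac\tau{\sigma^2}I.\tag{9}$$

**Realizing the control.** Write $x_i=\Sigma^{1/2}z_i$. To *orthonormalize* a block means to project it off the earlier blocks and take the polar factor. Start from a fixed orthonormal $\Theta_1\in\mathbb R^{d\times j}$, and for $t=1,2,\dots$ do the following.

1. Reveal $Z\Theta_t$. Let $G_t$ agree with it off the span of $\tilde U_1,\dots,\tilde U_{t-1}$, and be an independent Gaussian on that span.
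2. Form $U_t$ row by row as above, from $r_i$ and the rows of $G_1,\dots,G_t$. Orthonormalize it to get $\tilde U_t$.
3. Reveal $Z^{\mathsf T}\tilde U_t$. Let $H_t$ agree with it off the span of $\Theta_1,\dots,\Theta_t$, and be an independent Gaussian on that span.
4. Orthonormalize $\Sigma H_t$ to get $\Theta_{t+1}$.

At every stage the unexplored block of $Z$ is conditionally standard Gaussian. Hence $G_1,H_1,G_2,\dots$ are independent standard Gaussian matrices. The law of large numbers and (9) give, in Frobenius norm,

$$\tilde U_t=\frac{\sigma U_t}{\sqrt{n\tau}}+o_P(1),\qquad\Theta_{t+1}=\frac{\Sigma H_t}{\sqrt{\operatorname{tr}\Sigma^2}}+o_P(1).$$

For $l\le t$ it follows that

$$\tilde U_l^{\mathsf T}Z\Theta_{t+1}=H_l^{\mathsf T}\Theta_{t+1}=1_{\{l=t\}}\frac{\sqrt{n\tau}}\sigma I+o_P(\sqrt n).$$

Therefore $Z\Theta_{t+1}=G_{t+1}+U_t+o_P(\sqrt n)$.

Put $W_0=\sigma N^{-1/2}\Sigma^{-1/2}\sum_{t=1}^N\Theta_{t+1}$. Then $W_0^{\mathsf T}W_0\to I$. Since $g_t+u_t=a(b_t-b_{t-1})$, the vectors $W_0^{\mathsf T}x_i$ agree, up to vanishing empirical mean square error, with i.i.d. copies of

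$$\sigma N^{-1/2}\big(a(b_N-b_0)+g_{N+1}-g_1\big).$$

This is within $O(1/N)$ in mean square of $rb_N/|b_N|$, which has norm $r$.

**Fitting every sample.** We claim that w.h.p.

$$\sqrt n\,|\alpha|\le C\big(|Z^{\mathsf T}\alpha|+\|\alpha\|_{\ell_1}\big)\quad\text{for all }\alpha\in\mathbb R^n.\tag{10}$$

It suffices to treat unit vectors with $\|\alpha\|_{\ell_1}\le c\sqrt n$. For any $t>0$, their Gaussian width is at most $\sqrt n\,(ct+\|(|g|-t)_+\|_2)$. This is below $\sqrt d/2$ for large $t$ and small $c$. Gordon's escape theorem then gives $|Z^{\mathsf T}\alpha|\ge\sqrt d/4$ on this set, proving (10).

By comparing support functions, (10) says $\sqrt nB_2^n\subset C(ZB_2^d+B_\infty^n)$. Apply this to each column of the error. After changing $W_0$ by $O(N^{-1/2})$, every sample is within $O(N^{-1/2})$ of its target. The targets are bounded, so orthonormalizing the columns preserves this estimate. Take $N$ large. ∎

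**Proof of Theorem 5.1(a) and the lower bound in Theorem 6.1.** Take $j=k$. Give class $-1$ the radius $r_-=(\sigma\sqrt{k-1}-\varepsilon)_+$ and class $+1$ the radius $r_+=r_-+2\varepsilon$. By hypothesis, the left side of (8) is smaller than the right. Increase $r_+$ until they are equal. For small $\eta$, the sphere of radius $(r_++r_-)/2$ separates the classes with margin above $\varepsilon$. ∎

**Proof of Theorem 4.1(b) for $p=2$ and of Theorem 5.2(a).** Use one neuron $\hat\mu=\mu/|\mu|$, chosen arbitrarily if $\mu=0$. Apply Lemma C.1 in $\hat\mu^\perp$ with $j=k-1$.

Put $c=\sqrt{k-2}$ and $m=\sqrt{s^2-3}$. Since $\delta\ge1$, we have $m\le c$. If $|\langle\hat\mu,z_i\rangle|\le\sqrt s$, let $r_i=c+y_im$. Otherwise let $r_i=c+L_{y_i}$, where $L_+=L$ and $L_-=2L$. For $L=4(V+s)$, the left side of (8) is at most $s^2-2+o_*(1)$. The right side is $s^2-1/\delta\ge s^2-1$. Increase $L$ until (8) holds.

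The map $x\mapsto(\langle\hat\mu,x\rangle,|W^{\mathsf T}x|)$ is 1-Lipschitz. It sends each training point of class $y$ within distance $1$ of

$$S_y=\big([yV-\sqrt s,\,yV+\sqrt s]\times\{c+ym\}\big)\cup\big(\mathbb R\times\{c+L_y\}\big).$$

It sends a test point of class $y$ within $\sqrt s$ of $t_y=(yV,c)$, with probability $1-o_*(1)$. Up to errors $s\cdot o_*(1)$,

$$\operatorname{dist}(S_+,S_-)=2\sqrt{V^2+s^2},\qquad\operatorname{dist}(t_y,S_{-y})=\sqrt{4V^2+s^2},\qquad|t_+-t_-|=2V.$$

Assign label $y$ to the $(\varepsilon+1)$-neighborhood of $S_y$. For Theorem 5.2(a), also assign it to the ball of radius $\rho+\sqrt s$ about $t_y$. The hypotheses make regions with opposite labels disjoint. The complexity of the resulting head does not depend on $n$. ∎

### C.2 Refined upper bounds

Take $W^{\mathsf T}W=I_k$, which gives $\omega(T)\le\sqrt{kd}$. Let $G\sim\mathsf N(0,I_k)$. Almost surely the following holds for every sequence of such matrices. The empirical laws of $W^{\mathsf T}z_i$ in the two classes are tight, and any subsequential limits $\nu_\pm$, with means $m_\pm$, satisfy

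$$\tfrac12\sum_y\mathcal W_2^2(\nu_y,\mathsf N(0,I_k))\le s^2,\qquad\tfrac12|m_+-m_-|\le\delta^{-1/2}.\tag{11}$$

For the first bound, apply Proposition A.1 conditionally on the labels, with $u_i=u_{y_i}$. Gaussian concentration and Borel–Cantelli make it an almost sure bound for countably many pairs $(u_+,u_-)$. Choose these dense, for local uniform convergence, in each bounded-Lipschitz ball of integer radius. Then use Kantorovich duality:

$$\tfrac12\mathcal W_2^2(\nu,\mathsf N(0,I_k))=\sup_u\Big\{\int u\,d\nu-\mathbb Eu^*(G)\Big\}.$$

Tightness and the second bound follow from $\|Z\|=O(\sqrt n)$ and $|n^{-1}\sum_iy_iz_i|\to\delta^{-1/2}$.

**Proof of Theorem 5.1(b).** The first condition is Theorem 4.1(a). For the second, suppose interpolators exist along a subsequence. Then the supports of $\nu_\pm$ are at least $2\varepsilon$ apart.

By Brenier's theorem, $\nu_y$ is the law of $m_y+T_y(G)$, where $T_y$ is centered and is the gradient of a convex function. The Gaussian covariance identity gives, as in [Hu97],

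$$\mathbb E\langle T_+(G),T_-(G)\rangle=\int_0^1\mathbb E\operatorname{tr}\big(\nabla T_+(G)\nabla T_-(G^{(t)})\big)\,dt\ge0,$$

where $G^{(t)}$ is a $t$-correlated copy of $G$. For nonsmooth maps, apply Ornstein–Uhlenbeck smoothing first and pass to the limit in $L^2$.

Let $e=\frac12\|T_+-T_-\|_2$. The inequality above shows that $\frac12\|T_++T_-\|_2\ge e$. By (11),

$$s^2\ge\tfrac12\sum_y\|T_y-G\|_2^2=e^2+\big\|\tfrac12(T_++T_-)-G\big\|_2^2\ge\Psi_k(e).$$

Separation of the supports and (11) give $\varepsilon^2\le1/\delta+e^2$. This contradicts the hypothesis. ∎

**Proof of Theorem 5.2(b).** Take any sequence of interpolators. The signed distances

$$h_n=\operatorname{dist}(\cdot,\{\varphi=-1\})-\operatorname{dist}(\cdot,\{\varphi=1\})$$

are 1-Lipschitz and take both signs in a fixed ball. Along a subsequence, $h_n\to h$ locally uniformly, $W^{\mathsf T}\mu\to v$ with $|v|\le V$, and (11) holds. So there is a coupling $(y,G,\Delta)$, with $G$ independent of $y$, such that

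$$y\,h(yv+G+\Delta)\ge\varepsilon,\qquad\mathbb E|\Delta|^2\le s^2,\qquad|\mathbb Ey\Delta|\le1.$$

Let $r=\mathbb E\,y\,h(yv+G)$ be the mean test margin. The Lipschitz property gives $r\le V$. Since also $r=-\mathbb E\,y\,h(-yv+G)$, it gives

$$\varepsilon+r\le\mathbb E|2yv+\Delta|\le\sqrt{4V^2+4V+s^2}\le\sqrt{4V^2+s^2}+1.$$

Thus one of the classes has mean margin at most $\rho_*+1$. By Gaussian concentration,

$$\limsup_n\mathsf{RA}_\rho\le\tfrac12+\tfrac12e^{-(\rho-\rho_*-1)_+^2/2}.$$

Finally, $\rho-\rho_*$ is a fixed positive multiple of $s$. ∎

## D Proof of Proposition A.1

**Reductions.** Assume $R\ge1$ and fix $\vartheta>0$. For $u$ in the family, the function $\sup_{b'}\{u(b')-|b-b'|^2/(2t)\}$ is bounded and Lipschitz in $(t,b)$. It solves $\partial_t=\frac12|\nabla|^2$ almost everywhere. Mollify it in $(t,b)$. By Jensen's inequality we obtain smooth functions $u_{i,t}$, with bounded derivatives, such that

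$$\partial_tu_{i,t}\ge\tfrac12|\nabla u_{i,t}|^2,\qquad|u_{i,0}-u_i|\le\vartheta,\qquad|u_{i,1}-u_i^*|\le\vartheta.\tag{12}$$

Split $T$ into finitely many pieces, on each of which $\|W^{\mathsf T}W-\Gamma\|\le\kappa$ for some $\Gamma\succeq0$. By Gaussian concentration it suffices to treat one piece. At a cost $\vartheta$, replace the piece by a net $\mathcal N$ inside it, with $\log|\mathcal N|\le Kn$ and $K$ independent of $\kappa$. Set $\beta=\max(1,K/\vartheta)$. The constants $\kappa$ and $\eta$ are chosen last, much smaller than $\vartheta/\beta$.

**The interpolation.** Let $G_i\sim\mathsf N(0,I_k)$ be independent. For $t\in[0,1]$, $h\succeq0$ and symmetric $\Lambda$, define

$$\xi_i=\sqrt{1-t}\,W^{\mathsf T}z_i+\sqrt t\,\Gamma^{1/2}G_i,\qquad P=\frac1n\sum_i\nabla u_{i,t}(\xi_i)\nabla u_{i,t}(\xi_i)^{\mathsf T},$$

$$F=\sum_iu_{i,t}(\xi_i)-\eta n\|P-\Lambda\|_F^2,$$

$$\mathcal Z=\sum_{W\in\mathcal N}\exp\Big\{\beta F+\beta\sqrt n\,(Hh^{1/2})\bullet W+n^{3/8}Y(W)\Big\}.$$

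Here $\bullet$ is the Frobenius inner product, and

$$Y(W)=\sum_I(2kR)^{-|I|}\,\Xi_I\bullet w_I.$$

The sum runs over nonempty words $I$ in $\{1,\dots,k\}$. The tensor $w_I$ is the product of the corresponding columns of $W$, and the $\Xi_I$ are independent standard Gaussian tensors.

We have $\operatorname{Var}Y(W)\le1$, so by Jensen's inequality $Y$ changes $\mathbb E\log\mathcal Z$ by $O(n^{3/4})$. For bounded $h$ and $\Lambda$, the Gaussian Poincaré inequality gives $\operatorname{Var}\log\mathcal Z=O(n)$. Write $\langle\cdot\rangle$ for the average over independent samples $W^1,W^2,\dots$ from the Gibbs measure, and put $Q_{ll'}=(W^l)^{\mathsf T}W^{l'}$.

**Lemma D.1.** Along any bounded deterministic sequence of parameters, $\mathbb E\langle\|Q_{12}-Q_{12}^{\mathsf T}\|\rangle\to0$.

We prove this below. Let $L=\sup|\nabla u_{i,t}|^2$, and let $(t,h,\Lambda)$ maximize

$$\Phi=\frac{\mathbb E\log\mathcal Z}{\beta n}-\tfrac12\operatorname{tr}h+\vartheta t$$

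over $0\le t\le1$, $0\preceq h\preceq tLI$ and all symmetric $\Lambda$. We claim that $t=1$ for large $n$.

Stationarity gives $\Lambda=\mathbb E\langle P\rangle$, so $0\preceq\Lambda\preceq LI$. Compare $\Lambda$ with $\Lambda+E$ for a fixed symmetric $E\ne0$. Maximality and the variance bound give

$$\frac1{\beta n}\log\Big\langle\exp\big\{\beta\eta n\,(2E\bullet(P-\Lambda)-\|E\|_F^2)\big\}\Big\rangle\le o_P(1).$$

By Markov's inequality, the Gibbs probability of $E\bullet(P-\Lambda)\ge\|E\|_F^2$ tends to zero. Since $E$ can be arbitrarily small, $\mathbb E\langle\|P-\Lambda\|\rangle\to0$.

Suppose $t<1$. Then the direction $(1,\Lambda,0)$ is admissible. Let $U\in\mathbb R^{n\times k}$ be the gradient of $F$ in $\xi$. Its rows are $\nabla u_{i,t}(\xi_i)+O(\eta)$. In this direction, the covariance of $\xi_i(W^1)$ and $\xi_i(W^2)$ has derivative $\Gamma-Q_{12}$. That of $\sqrt n(Hh^{1/2})\bullet W$ has derivative $n\Lambda\bullet Q_{12}$. Gaussian integration by parts gives

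$$\Phi'=\vartheta+\frac{\mathbb E\langle\partial_tF\rangle}n-\frac{\operatorname{tr}\Lambda}2+\frac\beta2\,\mathbb E\Big\langle(\Gamma-Q_{12})\bullet\Big(\Lambda-\frac{(U^1)^{\mathsf T}U^2}n\Big)\Big\rangle+O(\beta\kappa).$$

Here $\partial_tF$ is taken at fixed $\xi$. The one-replica terms contain $\Gamma-Q_{11}$ and are included in $O(\beta\kappa)$.

By (12), $\partial_tF/n\ge\frac12\operatorname{tr}P-O(\eta)$. By Lemma D.1, we may replace both factors in the last average by their symmetric parts. Up to errors of mean $O(\kappa+\eta)+o(1)$, these are

$$\tfrac12(W^1-W^2)^{\mathsf T}(W^1-W^2)\qquad\text{and}\qquad\tfrac1{2n}(U^1-U^2)^{\mathsf T}(U^1-U^2).$$

Both are positive semidefinite. Hence $\Phi'\ge\vartheta-O(\beta(\kappa+\eta))-o(1)>0$, contradicting maximality. So $t=1$.

At $t=1$ the $\xi_i$ do not depend on $W$. Also $(Hh^{1/2})\bullet W\le\sqrt{\operatorname{tr}h}\,\|H^{\mathsf T}W\|_F$. The inequality $\Phi(0,0,0)\le\Phi(1,h,\Lambda)$ therefore yields

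$$\mathbb E\max_{\mathcal N}\frac1n\sum_iu_{i,0}(W^{\mathsf T}z_i)\le\frac1n\sum_i\mathbb Eu_{i,1}(\Gamma^{1/2}G_i)+\sqrt{\operatorname{tr}h}\,\frac{\omega(T)}{\sqrt n}-\frac{\operatorname{tr}h}2+2\vartheta+O(\eta)+o(1).$$

The two terms involving $h$ sum to at most $\omega(T)^2/(2n)$. Replacing $\Gamma$ by $W^{\mathsf T}W$ costs $O(\sqrt\kappa)$. Use (12), let $\kappa,\eta\to0$, and then let $\vartheta\to0$. ∎

**Proof of Lemma D.1.** Fix distinct words $I,J$ of equal length. Put $\lambda=n^{3/8}(2kR)^{-|I|}$ and

$$\mathsf A=\Xi_I\bullet w_I+\Xi_J\bullet w_J,\qquad\mathsf B=\Xi_I\bullet w_J-\Xi_J\bullet w_I.$$

Rotating $(\Xi_I,\Xi_J)$ by an angle $\theta$ replaces $\lambda\mathsf A$ in the exponent by $\lambda(\mathsf A\cos\theta+\mathsf B\sin\theta)$. The resulting process $\ell(\theta)=\log\mathcal Z$ is stationary, and

$$\ell'(0)=\lambda\langle\mathsf B\rangle,\qquad\ell''(0)=\lambda^2\big\langle(\mathsf B-\langle\mathsf B\rangle)^2\big\rangle-\lambda\langle\mathsf A\rangle.$$

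Integration by parts gives $\mathbb E\langle\mathsf A^2\rangle\le C+C\lambda\,\mathbb E\langle|\mathsf A|\rangle$, so $\mathbb E\langle|\mathsf A|\rangle\le C\lambda$. Since $\mathbb E\ell''=0$, the expected Gibbs variance of $\mathsf B$ is $O(1)$, and $\mathbb E|\ell''|\le C\lambda^2$. Taylor's formula and the variance bound give

$$\mathbb E|\ell'(0)|\le C\sqrt n/\theta+C\lambda^2\theta.$$

Taking $\theta=n^{1/4}/\lambda$ shows that $\mathbb E\langle|\mathsf B|\rangle=O(n^{1/4})=o(\lambda)$.

The covariance of $\mathsf B(W)$ and $\mathsf A(W')$ is $\chi(W^{\mathsf T}W')$, where $\chi(Q)=\pi(Q)-\pi(Q^{\mathsf T})$ and $\pi(Q)=\prod_aQ_{J_aI_a}$. Pass to a subsequence along which the array $(Q_{ll'})$ converges in law. Let $X$ be a continuous function of the overlaps of the first $m$ replicas. Integrate by parts in $\mathbb E\langle X\,\mathsf B(W^1)\rangle=o(\lambda)$. In the limit,

$$m\,\mathbb E\big[X\chi(Q_{1,m+1})\big]=\sum_{l=2}^m\mathbb E\big[X\chi(Q_{1l})\big].\tag{13}$$

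This holds for every monomial $\pi$. Both sides are integrals against finite signed measures of compact support, so it holds for all bounded Borel $X$ and $\pi$.

Fix indices $a,b$. Take $\chi(Q)=\operatorname{sign}(Q_{ab}-Q_{ba})$ and write $\chi_{ll'}=\chi(Q_{ll'})=-\chi_{l'l}$. With $m=2$, (13) gives $\mathbb E\chi_{12}^2=2\,\mathbb E\chi_{12}\chi_{13}$. By exchangeability,

$$\mathbb E(\chi_{12}+\chi_{23}+\chi_{31})^2=3\,\mathbb E\chi_{12}^2-6\,\mathbb E\chi_{12}\chi_{13}=0.\tag{14}$$

Let $p_m=\mathbb P(\chi_{12}=\dots=\chi_{1m}=1)$. Taking $X$ to be the indicator of this event in (13) gives $mp_{m+1}\ge(m-1)p_m$. Hence $p_m\ge p_2/(m-1)$.

For $m\ge2$, the event $\{\chi_{ml}=1\text{ for all }l<m\}$ has probability $p_m$. If it occurs for both $m$ and $m'>m$, then $\chi_{m'm}+\chi_{m1}+\chi_{1m'}=1$, which (14) excludes. So $\sum_mp_m\le1$. The harmonic series diverges, and therefore $p_2=0$. By antisymmetry $\chi_{12}=0$ almost surely. Every subsequential limit of $Q_{12}$ is thus symmetric. ∎
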